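\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title[The $k$-plane transform with partial data]{H\"older Stability of the $k$-Plane Transform with Partial Data for Measures on Thin Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{$k$-plane transform, limited-angle tomography, stability estimates, Wasserstein distance, Ahlfors regular sets, porosity}

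\begin{document}

\begin{abstract}
When some orientations are missing, the $k$-plane transform on $\R^d$ can be injective and yet satisfy no H\"older estimate. We show that a bound on the size of the supports restores H\"older stability.

Let $U$ be any open set of $k$-planes whose data determine the distributions supported in a compact set $X$. Consider probability measures on $X$ whose supports can be covered, inside every ball of radius $r$, by $\Lambda(r/h)^{d-k}$ balls of radius $h$, for all $h\le r$. We bound the Wasserstein distance between two such measures by a constant times the power $c/\Lambda$ of the distance between their data on $U$. The supports are unknown and need not be rectifiable. The estimate extends to a larger class of thin sets, which contains fractals of dimension arbitrarily close to $d$.

For a narrow range of orientations the size condition is sharp. The best exponent has order exactly $1/\Lambda$ for large $\Lambda$, and no positive exponent survives if $\Lambda$ is allowed to grow without bound with $r/h$, however slowly. The proof rests on a unique continuation principle for the rank of the slices of a distribution whose Fourier transform vanishes on a cone.
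\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The $k$-plane transform is the basic model of tomography, and it is also the operation behind sliced Wasserstein distances. For $1\le k\le d-1$, it sends a function $f$ on $\R^d$ to
\[
Pf(\alpha,v)=\int_\alpha f(v+z)\,dz,\qquad \alpha\in G_{k,d},\quad v\in\alpha^\perp .
\]
Here $G_{k,d}$ is the Grassmannian of $k$-dimensional subspaces, and the pairs $(\alpha,v)$ form the space $\cG_{k,d}$ of affine $k$-planes. The cases $k=1$ and $k=d-1$ are the X-ray and Radon transforms. For a measure $\mu$, the datum $P_\alpha\mu$ with orientation $\alpha$ is the projection of $\mu$ onto $\alpha^\perp$.

With complete data, inversion is only mildly ill-posed; see \cite{Natterer,T} for Sobolev estimates. Motivated by point sources and other singular objects, Terzioglu and Murray \cite{TM} proved stability estimates for measures in Fourier and Wasserstein metrics. For $k=d-1$, the optimal H\"older exponents on a ball are now known through the work of Bobkov and G\"otze \cite{BG}, Carlier, Figalli, M\'erigot and Wang \cite{CFMW}, Niles-Weed and Shkrob \cite{NS}, and Zighem \cite{Z}.

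Many instruments, however, measure only part of $\cG_{k,d}$. Uniqueness often persists, but singularities that are conormal to no measured plane become invisible \cite{Quinto}, and the problem is severely ill-posed \cite{Davison,KRS}. The general estimates are then logarithmic \cite{CDR}. For measures, Cholaquidis recently obtained the following sharp result.

\begin{thm}[\cite{Ch}, Theorems 1.1 and 1.2]\label{t:chol}
Let $k=d-1$, let $\Omega\subset G_{k,d}$ be open, nonempty and not dense, and set
\[
\Delta_\Omega(\mu,\nu)=\sup_{\alpha\in\Omega}W_1(P_\alpha\mu,P_\alpha\nu).
\]
Among probability measures on the unit ball with $\Delta_\Omega(\mu,\nu)\le\delta$, the supremum of $W_1(\mu,\nu)$ has order $1/\log(1/\delta)$ as $\delta\to0$.
\end{thm}

The usual way to recover a power rate is to confine the unknown to a finite-dimensional family \cite{AAS}, for instance to functions that are constant on the cells of a tiling \cite{Lebovici}. We ask whether it is enough that the measures live on small sets. Put $m=d-k$, and let $\cN(E,h)$ be the least number of closed balls of radius $h$ that cover $E$. The critical condition turns out to be
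\begin{equation}\label{e:regular}
\cN\bigl(K\cap B(z,r),h\bigr)\le\Lambda\,(r/h)^{m},\qquad z\in\R^d,\quad 0<h\le r .
\end{equation}
It holds for every Ahlfors--David regular set of dimension at most $m$. Such a set may have no tangent planes, or may consist of sheets with invisible normals. The measured planes may meet it in unboundedly many points.

We obtain the following results.

\begin{enumerate}
\item Let $U\subset\cG_{k,d}$ be an open set whose data determine the distributions supported in a compact set $X$. Limited-angle data and exterior data are examples. Theorem \ref{t:wass} states that
\[
W_1(\mu,\nu)\le C\,\|P\mu-P\nu\|_{1,U}^{\,c/\Lambda}
\]
for all probability measures on $X$ whose supports both satisfy \eqref{e:regular}. The data norm is of bounded-Lipschitz type. For limited-angle data it is at most $\Delta_\Omega$, which we define as above for every $k$. The constant $c$ depends only on $X$ and $U$, and $C$ depends also on $\Lambda$. Nothing is assumed about the distribution of mass on the supports.

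\item The estimate follows from an almost Lipschitz inequality for distributions, Theorem \ref{t:main}, which holds on the larger class of \emph{thin} sets (Definition \ref{d:thin}). For the measures above and every $\gamma\in(0,1)$, it gives
\[
|\widehat\mu(\zeta)-\widehat\nu(\zeta)|\le C(1+|\zeta|)^{C_0\Lambda}\,\|P\mu-P\nu\|_{1,U}^{\gamma},\qquad \zeta\in\R^d,
\]
with constants that depend also on $\gamma$. Thus extrapolation to the unmeasured frequencies has only a polynomial cost.

\item For a narrow range of orientations, Theorem \ref{t:sharp} classifies the size conditions obtained by replacing $\Lambda$ in \eqref{e:regular} with a nondecreasing function $\Phi(r/h)$ that exceeds a dimensional constant. The optimal H\"older exponent is comparable to $1/\sup\Phi$. In particular, the threshold dimension is $d-k$, and stability holds at the threshold.

\item Theorem \ref{t:psido} extends the estimates to injective pseudodifferential operators that are elliptic on just one $m$-dimensional space of covectors above each point. This addresses the question in \cite{TM} about other integral transforms.
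\end{enumerate}

The proof is a blow-up argument in the style of Simon \cite{Simon}. A failure of stability produces a nonzero distribution whose Fourier transform vanishes on a cone and which decays quickly at large scales. The support of this limit does not carry enough information, because sheets can merge and create derivatives of Dirac masses. We therefore keep track of the Hankel rank of its slices, which counts sheets with multiplicity, as in the methods of Prony and Kronecker. Condition \eqref{e:regular} controls only some of the slices. The main step, Proposition \ref{p:prop}, spreads the rank bound to all of them.

In rank zero, this step is a form of the Holmgren--H\"ormander theorem \cite[Theorem 8.5.6]{H}. The idea of continuing Hankel determinants analytically in a parameter goes back to E.~E.~Levi's work on meromorphic extension. Our notion of porosity on planes is modeled on the porosity conditions of the fractal uncertainty principle \cite{BD,Cohen}. The lower bounds use finite differences, as in Donoho's work on super-resolution \cite{Donoho}.

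Section \ref{s:basic} introduces partial data and thin sets. Section \ref{s:rank} contains the rank estimates, and Section \ref{s:main} the stability theorems. Sharpness is proved in Section \ref{s:sharp}, and other transforms are treated in Section \ref{s:psido}. One geometric proposition is proved in the Appendix.

\section{The $k$-plane transform with partial data and its basic properties}\label{s:basic}

Throughout, $1\le k\le d-1$ and $m=d-k$, and all constants may depend on $d$ and $k$. The ball $B(z,r)$ is open and lies in the space that contains its center. We write $\widehat f(\zeta)=\langle f,e^{-iz\cdot\zeta}\rangle$, and $\psi_r=r^{-d}\psi(\cdot/r)$ for functions $\psi$ on $\R^d$.

Let $X\subset\R^d$ be compact, and let $\cE'(X)$ be the space of distributions supported in $X$. For $f\in\cE'(X)$ and an integer $j\ge0$, set
\[
\|f\|_{-j}=\sup\{|\langle f,\varphi\rangle|:\varphi\in C^\infty(\R^d),\ \|\varphi\|_{C^j}\le1\},
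\qquad \|\varphi\|_{C^j}=\max_{l\le j}\sup|\nabla^l\varphi| .
\]
With $\pi_{\alpha^\perp}$ the orthogonal projection and $d\alpha$ the invariant probability measure, the transform of $f$ is given by
\[
\langle P_\alpha f,\varphi\rangle=\langle f,\varphi\circ\pi_{\alpha^\perp}\rangle,\qquad
\langle Pf,\Psi\rangle=\int_{G_{k,d}}\langle P_\alpha f,\Psi(\alpha,\cdot)\rangle\,d\alpha .
\]

\begin{defn}
Let $U\subset\cG_{k,d}$ be open, and put $U_\alpha=\{v\in\alpha^\perp:(\alpha,v)\in U\}$. We define
\[
\|Pf\|_{j,U}=\int_{G_{k,d}}\sup\bigl\{|\langle P_\alpha f,\varphi\rangle|:\varphi\in C_c^\infty(U_\alpha),\ \|\varphi\|_{C^j}\le1\bigr\}\,d\alpha .
\]
We say that $U$ \emph{determines} $X$ if the only $f\in\cE'(X)$ with $Pf=0$ on $U$ is $f=0$.
\end{defn}

The integrand is lower semicontinuous, and hence measurable. If the planes of $U$ have orientations in $\Omega$, then for probability measures
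\begin{equation}\label{e:weaker}
\|P\mu-P\nu\|_{1,U}\le\Delta_\Omega(\mu,\nu)\le\sup_{\alpha\in\Omega}W_2(P_\alpha\mu,P_\alpha\nu).
\end{equation}

\begin{example}\label{ex:data}
Each of the following sets determines $X$.
\begin{enumerate}
\item[(i)] The planes with orientation in a nonempty open set $\Omega$. Indeed, if these data vanish, the Fourier slice theorem shows that the entire function $\widehat f$ vanishes on an open set.
\item[(ii)] The planes that miss a closed ball disjoint from $X$, by the support theorem \cite{Helgason}.
\item[(iii)] For $k=1$, the lines that meet an open ball disjoint from $X$, by \cite{IM}.
\end{enumerate}
\end{example}

In orthonormal coordinates $z=(x,y)\in\R^m\times\R^k$ with dual variables $\zeta=(\xi,\eta)$, let
\[
\Gamma_L=\{(\xi,\eta):|\xi|>L|\eta|\},\qquad L\ge1 .
\]
The next proposition is a quantitative form of the visibility principle of \cite{Quinto}.

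\begin{prop}[Visible frequencies]\label{p:visible}
Suppose that $U$ determines $X$. There are $L\ge1$ and a finite cover of $X$ by open balls $B$, each with its own orthonormal coordinates, with the following property. If $\widehat\psi\in C_c^\infty(\Gamma_L)$ and $j,N\ge0$, then
\begin{equation}\label{e:visible}
|f*\psi_r(z)|\le Cr^{-d-j}\|Pf\|_{j,U}+Cr\|f\|_{-N}
\end{equation}
for all $f\in\cE'(X)$, $z\in B$ and $0<r\le1$, with $C$ independent of $f,z,r$.
\end{prop}

\begin{proof}
Let $z_0\in X$. Some plane of $U$ passes through $z_0$, since otherwise $P\delta_{z_0}=0$ on $U$. Let $\alpha_0$ be its orientation, and take $x\in\alpha_0^\perp$ and $y\in\alpha_0$. Choose $\rho>0$ and a neighborhood $\Omega$ of $\alpha_0$ such that $U$ contains every plane that has orientation in $\Omega$ and meets $B(z_0,3\rho)$. Put $B=B(z_0,\rho)$, and fix $0\le w\in C_c^\infty(\Omega)$ with $w(\alpha_0)>0$.

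Polar coordinates and rotation invariance give
\[
\int_{G_{k,d}}w(\alpha)\int_{\alpha^\perp}F(\zeta)\,d\zeta\,d\alpha=\int_{\R^d}F(\zeta)\,\widetilde w(\zeta)|\zeta|^{-k}\,d\zeta ,
\]
where $\widetilde w(\zeta)$ is a positive constant times the mean of $w$ over $\{\alpha\subset\zeta^\perp\}$. The function $\widetilde w$ is smooth away from $0$, homogeneous of degree zero, and positive on $\alpha_0^\perp\setminus\{0\}$. It is therefore positive on $\Gamma_L$ for large $L$. The functions
\[
\psi^\alpha(v)=(2\pi)^{-d}\int_{\alpha^\perp}e^{iv\cdot\zeta}\,\frac{|\zeta|^k\widehat\psi(\zeta)}{\widetilde w(\zeta)}\,d\zeta
\]
are Schwartz on $\alpha^\perp$, uniformly in $\alpha$, and $\psi=\int w(\alpha)\,\psi^\alpha\circ\pi_{\alpha^\perp}\,d\alpha$. Hence
\[
f*\psi_r(z)=\int_{G_{k,d}} w(\alpha)\,\bigl\langle P_\alpha f,\ r^{-d}\psi^\alpha\bigl((\pi_{\alpha^\perp}z-\cdot)/r\bigr)\bigr\rangle\,d\alpha .
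\]
Split the test function with a cutoff that is supported in $B(\pi_{\alpha^\perp}z_0,3\rho)$ and equals $1$ on $B(\pi_{\alpha^\perp}z_0,2\rho)$. The inner part lies in $C_c^\infty(U_\alpha)$ and has $C^j$ norm $O(r^{-d-j})$. For $z\in B$, the outer part has $C^N$ norm $O(r)$, by rapid decay. This proves \eqref{e:visible} on $B$. Finally, take a finite subcover and the largest of the constants $L$.
\end{proof}

We now define the supports to which our results apply. An \emph{$m$-disc} is a closed ball in an affine $m$-plane.

\begin{defn}\label{d:thin}
Let $0<\kappa\le1\le\Lambda$. A closed set $K\subset\R^d$ is \emph{$(\kappa,\Lambda)$-thin} if every $m$-disc, of any radius $r>0$, contains a point $z$ such that
\[
\cN\bigl(K\cap B(z,\kappa r),h\bigr)\le\Lambda(r/h)^m\qquad\text{for all }0<h\le r .
\]
It is \emph{$\kappa$-porous on $m$-planes} if $z$ can always be chosen with $K\cap B(z,\kappa r)=\emptyset$.
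\end{defn}

Thinness is preserved by translations, dilations and passage to closed subsets. Moreover, the union of two $(\kappa,\Lambda)$-thin sets is $(\kappa^2/5,2\Lambda)$-thin. To see this, choose the point $z$ for the first set. Then apply the definition for the second set to a subdisc of radius $\kappa r/5$ contained in $B(z,\kappa r/2)$.

\begin{example}
A closed set satisfying \eqref{e:regular} is $(1,\Lambda)$-thin. In particular, a stack of $n$ parallel $m$-discs is thin with $\Lambda\le Cn$, whatever the spacing. This stack will be our running example.

The $d$-fold product of a middle-$a$ Cantor set is porous on $m$-planes, because along any segment some coordinate varies by at least $d^{-1/2}$ times the length. Its dimension tends to $d$ as $a\to0$. Finite unions of sets of these two kinds are also thin.
\end{example}

\section{Rank estimates for invisible distributions}\label{s:rank}

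Fix $L\ge1$. We call $g\in\cS'(\R^m\times\R^k)$ \emph{invisible} if $\widehat g=0$ on $\Gamma_L$. In this section we show that a rank bound on some slices of such a distribution spreads to all slices, and that it limits the decay of $g$ at large scales.

Fix an even function $\tau\in C^\infty(\R^d)$ whose support lies in $\Gamma_L\cap\{|\zeta|\ge1\}$. We require that, on $|\zeta|\ge2$, it be homogeneous of degree zero and equal to $1$ where $|\xi|\ge2L|\eta|$. Then
\begin{equation}\label{e:tau}
|\xi|\le2L|\eta|+2\qquad\text{on }\supp(1-\tau).
\end{equation}
Hence $(1-\tau(D))(\delta_x\otimes\theta)$ is a Schwartz function for every $\theta\in\cS(\R^k)$. The \emph{slices} $g_x\in\cS'(\R^k)$ of an invisible $g$ are defined by
\begin{equation}\label{e:slice}
\langle g_x,\theta\rangle=\bigl\langle g,(1-\tau(D))(\delta_x\otimes\theta)\bigr\rangle
=(2\pi)^{-d}\bigl\langle\widehat g,\ (1-\tau)\,e^{ix\cdot\xi}\,\widehat\theta(-\eta)\bigr\rangle .
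\end{equation}
They depend continuously on $x$, and they are equicontinuous on $\cS(\R^k)$ for bounded $x$. Since $\tau(D)g=0$, we have $\langle g,\varphi\otimes\theta\rangle=\int\varphi(x)\langle g_x,\theta\rangle\,dx$. This identity characterizes the slices. Thus slicing commutes with translations and dilations, and it is ordinary restriction when $g$ is a bounded continuous function.

\begin{defn}
For a distribution $u$ on $\R^k$ and an open set $O$, let $\rk(u,O)\in\{0,1,\dots,\infty\}$ be the rank of the bilinear form $(\varphi,\psi)\mapsto\langle u,\varphi\psi\rangle$ on $C_c^\infty(O)$. For invisible $g$ and $z=(x,y)$, put
\[
R(g;z,\sigma)=\sup_{|x'-x|<\sigma}\rk\bigl(g_{x'},B(y,\sigma)\bigr).
\]
\end{defn}

The rank is monotone in $O$. By a partition of unity, it is subadditive over finite open covers. Since a rank bound is expressed by the vanishing of determinants, it is preserved by pointwise limits of bilinear forms.

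\begin{example}
A stack $g=\sum_{a=1}^nc_a\delta(y-y_a)$ of $n$ distinct planes with nonzero weights is invisible, and its slices have rank $n$. As the planes merge, suitable weights give the limit $\partial_{y_1}^{n-1}\delta(y)$. The limit is supported on one plane, but its slices still have rank $n$.
\end{example}

We use the Remez inequality of Brudnyi and Ganzburg \cite{BrG}. If $E$ is a subset of positive measure of a ball $B\subset\R^m$ and $Q$ is a polynomial of degree at most $p$, then
\begin{equation}\label{e:remez}
\sup_B|Q|\le\bigl(4m|B|/|E|\bigr)^p\sup_E|Q| .
\end{equation}
The case of complex coefficients follows by considering $\operatorname{Re}(e^{is}Q)$.

\begin{prop}[Propagation of rank]\label{p:prop}
There is $A=A(m,L)$ with the following property. Let $g$ be invisible, let $n\ge0$ be an integer, and let $\rho,\sigma>0$. Let $E\subset B(x_0,\sigma)$ be measurable with $|E|\ge2^{-m}|B(x_0,\sigma)|$. If
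\[
\rk\bigl(g_x,B(y_0,\rho+A\sigma)\bigr)\le n\qquad\text{for all }x\in E,
\]
then $\rk(g_x,B(y_0,\rho))\le2n$ for all $x\in B(x_0,\sigma)$.
\end{prop}

The factor $2$ in the conclusion is what allows $A$ to be independent of $n$.

\begin{proof}
Put $B=B(x_0,\sigma)$, $b=4m2^m$ and $A=33Lb\sqrt{\log b}$. Take $\varphi_a,\psi_a\in C_c^\infty(B(y_0,\rho))$ for $0\le a\le2n$. Let $G_t$ be the Gaussian on $\R^k$ with $\widehat G_t(\eta)=e^{-t^2|\eta|^2/2}$, and set
\[
\theta^t_{aa'}=(\varphi_a*G_t)(\psi_{a'}*G_t),\qquad
F_t(x)=\det\bigl[\langle g_x,\theta^t_{aa'}\rangle\bigr]_{0\le a,a'\le2n}.\]
As $t\to0$, we have $F_t(x)\to\det[\langle g_x,\varphi_a\psi_{a'}\rangle]$. It therefore suffices to show that $F_t\to0$ on $B$.

\emph{Growth for complex $x$.} Write $\widehat\theta^{\,t}_{aa'}$ as a convolution and use $|\eta-\eta'|^2+|\eta'|^2\ge|\eta|^2/2$. This shows that $\widehat\theta^{\,t}_{aa'}$ and each of its derivatives are $O(e^{-t^2|\eta|^2/4})$, uniformly for $t\le1$. By \eqref{e:tau} and \eqref{e:slice}, the entries of the matrix extend to entire functions of $x\in\mathbb C^m$. For $|x-x_0|\le2b\sigma$ they are bounded by
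\[
C\sup_\eta\,(1+|\eta|)^{C}e^{4Lb\sigma|\eta|-t^2|\eta|^2/4}\le C't^{-C}e^{32(Lb\sigma/t)^2},
\]
where the constants do not depend on $t$. Set $\lambda=33(Lb\sigma/t)^2$. For small $t$ we obtain
\begin{equation}\label{e:growth}
|F_t(x)|\le e^{2(n+1)\lambda},\qquad x\in\mathbb C^m,\quad |x-x_0|\le2b\sigma .
\end{equation}

\emph{Smallness on $E$.} Let $\chi\in C_c^\infty(B(y_0,\rho+A\sigma))$ equal $1$ on $B(y_0,\rho+A\sigma/2)$, and split
\[
\langle g_x,\theta^t_{aa'}\rangle=\langle g_x,\chi^2\theta^t_{aa'}\rangle+\langle g_x,(1-\chi^2)\theta^t_{aa'}\rangle .
\]
For $x\in E$, the first matrix has rank at most $n$ and uniformly bounded entries. By Gaussian decay, the entries of the second are uniformly $O(t^{-2k}e^{-(A\sigma/2t)^2})$. Expand the determinant multilinearly in the columns. Every nonzero term takes at least $n+1$ columns from the second matrix. Hence, for small $t$,
\begin{equation}\label{e:small}
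\sup_E|F_t|\le e^{-(n+1)A^2\sigma^2/(8t^2)}=b^{-33(n+1)\lambda/8}.
\end{equation}

\emph{Passage from $E$ to $B$.} Let $Q$ be the Taylor polynomial of $F_t$ at $x_0$ of degree $p=\lceil4(n+1)\lambda\rceil$. By \eqref{e:growth} and Cauchy's estimates on complex lines,
\[
|F_t-Q|\le(2b)^{-p}e^{2(n+1)\lambda}\qquad\text{on }B.
\]
Now \eqref{e:remez} gives
\[
\sup_B|F_t|\le b^p\sup_E|F_t|+2^{1-p}e^{2(n+1)\lambda}.
\]
As $t\to0$, the first term tends to zero by \eqref{e:small}, because $33/8>4$. The second tends to zero because $4\log2>2$.
\end{proof}

For sets satisfying \eqref{e:regular}, it would suffice to apply this proposition on large balls. General thin sets require a geometric fact as well. A nonempty closed set $S\subset\R^m\times\R^k$ is \emph{$\ell$-liftable} if, for all $(x,y)\in S$ and $x'\in\R^m$, there is $y'$ with $(x',y')\in S$ and $|y'-y|\le\ell|x'-x|$.

\begin{prop}\label{p:geom}
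For $\ell\ge0$ and $\kappa>0$, no set is both $\ell$-liftable and $\kappa$-porous on $m$-planes.
\end{prop}

The proof is given in the Appendix.

\begin{prop}[Global rank bound]\label{p:global}
For each $\kappa_1\in(0,1]$ there is an integer $C_1=C_1(L,\kappa_1)$ with the following property. Let $g$ be invisible and let $n\ge1$. Suppose that every $m$-disc, of any radius $r$, contains a point $z$ with $R(g;z,\kappa_1r)\le n$. Then $\rk(g_x,\R^k)\le C_1n$ for all $x$.
\end{prop}

\begin{proof}
Suppose not. The hypothesis is invariant under translations and dilations. Hence there are pairs $(g^i,n_i)$ that satisfy it and have $\rk(g^i_0,B(0,1/i))>i\,n_i$. Fix a nonprincipal ultrafilter on the indices. In this proof, limits and the words ``most $i$'' refer to this ultrafilter. Define
\[
S=\Bigl\{z:\ \lim_i R(g^i;z,\sigma)/n_i=\infty\ \text{ for every }\sigma>0\Bigr\}.
\]
This set is closed and contains $0$.

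Given an $m$-disc of radius $r$, let $z$ be the limit of the points that the hypothesis provides for the $g^i$. Then $B(z,\kappa_1r)$ misses $S$. Thus $S$ is $\kappa_1$-porous on $m$-planes.

We claim that $S$ is $4A$-liftable. Let $(x_1,y)\in S$ and $x_0\ne x_1$. If the claim fails for these points, then $\{x_0\}\times\overline{B(y,\rho)}$ misses $S$ for some $\rho>4A|x_1-x_0|$. By compactness and subadditivity, there are a constant $C$ and a radius $\sigma_0=2^{-p}|x_1-x_0|$, with $p\in\mathbb N$, such that for most $i$
\[
\rk\bigl(g^i_x,B(y,\rho)\bigr)\le Cn_i\qquad\text{for }|x-x_0|<\sigma_0 .
\]
Apply Proposition \ref{p:prop} successively with $\sigma=2\sigma_0,4\sigma_0,\dots,2|x_1-x_0|$, each time with $E=B(x_0,\sigma/2)$. The radius in $y$ decreases by less than $4A|x_1-x_0|$ in total. So for most $i$,
\[
\rk\bigl(g^i_x,B(y,\rho-4A|x_1-x_0|)\bigr)\le2^{p+1}Cn_i\qquad\text{for }|x-x_0|<2|x_1-x_0| .
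\]
This contradicts $(x_1,y)\in S$ and proves the claim. The set $S$ now contradicts Proposition \ref{p:geom}.
\end{proof}

From now on, $\phi$ is a fixed even function with $\widehat\phi\in C_c^\infty(\R^d)$ and $\widehat\phi=1$ on $|\zeta|\le4$.

\begin{prop}[Liouville theorem]\label{p:liouville}
Let $g$ be invisible, with $\rk(g_x,\R^k)\le n$ for all $x$. If $M\ge n+k$ and $\|g*\phi_t\|_\infty\le t^{-M}$ for all $t\ge1$, then $g=0$.
\end{prop}

\begin{proof}
Fix $x$. The support of $g_x$ has at most $n$ points, since otherwise test functions with disjoint supports would give a nonsingular diagonal matrix of size $n+1$. Thus $g_x$ acts on $C^\infty(\R^k)$, and its bilinear form has rank at most $n$ there.

The spectrum of $g-g*\phi_t$ misses both $\Gamma_L$ and $\{|\zeta|<4/t\}$, so it lies in $\{|\eta|\ge2/(Lt)\}$. If $\widehat\theta\in C_c^\infty(B(0,1/L))$, then \eqref{e:slice} gives
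\[
\langle g_x,\theta(\cdot/t)\rangle=\int(g*\phi_t)(x,y)\,\theta(y/t)\,dy=O(t^{k-M}).
\]
Take $\theta=Q\theta_0$, where $Q$ is a homogeneous polynomial of degree $p<n$, $\widehat\theta_0\in C_c^\infty(B(0,1/L))$, and $\theta_0(0)=1$. Multiplying by $t^p$ and letting $t\to\infty$, we get $\langle g_x,Q\rangle=0$.

Suppose that $g_x\ne0$, and let $p\ge n$ be the least degree of a nonzero moment. The $p$-th powers of linear forms span the homogeneous polynomials of degree $p$. Hence $\langle g_x,l^p\rangle\ne0$ for some linear form $l$. The matrix $[\langle g_x,l^{a+a'}\rangle]_{0\le a,a'\le p}$ vanishes above the antidiagonal and has nonzero entries on it. Its rank is $p+1>n$, a contradiction.
\end{proof}

\section{H\"older-type stability estimates on thin sets}\label{s:main}

We now combine Proposition \ref{p:visible} with the rank estimates. We first treat distributions, and then specialize to measures. Let $\beta$ be an even smooth probability density supported in the unit ball.

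\begin{thm}\label{t:main}
Suppose that the open set $U$ determines the compact set $X$. Let $j\ge0$ be an integer, $0<\gamma<1$ and $0<\kappa\le1$. There is $C_0=C_0(X,U,j,\gamma,\kappa)$ with the following property. For every $\Lambda\ge1$ there are an integer $N\le C_0\Lambda$ and a constant $C$ such that
\begin{equation}\label{e:main}
\|f\|_{-N}\le C\,\|Pf\|_{j,U}^{\gamma}\,\|f\|_{-j}^{1-\gamma}
\end{equation}
for all $f\in\cE'(X)$ with $(\kappa,\Lambda)$-thin support and $\|f\|_{-j}<\infty$.
\end{thm}

\begin{proof}
Take $L$ from Proposition \ref{p:visible} and $A$ from Proposition \ref{p:prop}. Set
\[
\kappa_1=\frac{\kappa}{2A+4},\qquad J=\Bigl\lceil\frac{2(d+j)}{1-\gamma}\Bigr\rceil,\qquad
n_0=\bigl\lceil2\Lambda(2/\kappa_1)^m\bigr\rceil,\qquad n=n_0\binom{J+k}{k}.
\]
With $C_1$ from Proposition \ref{p:global}, let $M=\max\{d+j,\,2C_1n+k\}$ and $N=M+1$. Then $N\le C_0\Lambda$. Define
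\[
[f]=\sup_{0<r\le1}r^M\|f*\phi_r\|_\infty .
\]
Decompose a Schwartz function $\varphi$ into Littlewood--Paley pieces $\varphi^{(l)}$, $l\ge0$, with spectrum in $|\zeta|\le2^{l+2}$. Then $\langle f,\varphi^{(l)}\rangle=\langle f*\phi_{2^{-l}},\varphi^{(l)}\rangle$ and $\|\varphi^{(l)}\|_{L^1}\le C2^{-lN}\|\varphi\|_{W^{N,1}}$. Summation gives
\begin{equation}\label{e:dual}
|\langle f,\varphi\rangle|\le C[f]\,\|\varphi\|_{W^{N,1}} .
\end{equation}
In particular, $\|f\|_{-N}\le C[f]$ for $f\in\cE'(X)$. By homogeneity, it suffices to prove that $[f]\le C\|Pf\|_{j,U}^\gamma$ when $\|f\|_{-j}=1$.

Suppose that this fails. Then there are $f_i\in\cE'(X)$ with $(\kappa,\Lambda)$-thin supports such that
\[
\|f_i\|_{-j}=1,\qquad \eps_i:=[f_i],\qquad \delta_i:=\|Pf_i\|_{j,U},\qquad \delta_i^\gamma/\eps_i\to0 .
\]
Since $M\ge d+j$, the $\eps_i$ are bounded, and so $\delta_i\to0$. Also $\delta_i>0$, because $U$ determines $X$. Put $h_i=\delta_i^{(1-\gamma)/(2d+2j)}$. Then $h_i\to0$, and our choice of $J$ ensures that
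\begin{equation}\label{e:h}
\eps_i^{-1}\delta_i\,h_i^{-2(d+j)}\to0,\qquad \eps_i^{-1}h_i^{J-d-j}\to0 .
\end{equation}
Choose $z_i\in\R^d$ and $r_i\in(0,1]$ with $r_i^M|f_i*\phi_{r_i}(z_i)|\ge\eps_i/2$. We have $\|f_i\|_{-N}\le C\eps_i$, and $\phi$ decays rapidly. Therefore the $z_i$ are bounded, and $\dist(z_i,X)\to0$ if $r_i\to0$. Passing to a subsequence, we assume that $z_i\to z_*$ and $r_i\to r_*$.

\smallskip
\emph{Step 1: the scales tend to zero.} A subsequence of $f_i/\eps_i$ converges to some $F\in\cE'(X)$. Since $\delta_i/\eps_i\to0$, we have $PF=0$ on $U$, and hence $F=0$. If $r_*>0$, we would also have $r_*^M|F*\phi_{r_*}(z_*)|\ge1/2$. Thus $r_*=0$ and $z_*\in X$. We fix a ball from Proposition \ref{p:visible} that contains $z_*$, and use its coordinates.

\smallskip
\emph{Step 2: the blow-up is invisible.} Let
\[
g_i(z)=\eps_i^{-1}r_i^Mf_i(z_i+r_iz).
\]
Then $\|g_i*\phi_t\|_\infty\le t^{-M}$ for $0<t\le1/r_i$, and $|g_i*\phi(0)|\ge1/2$. By \eqref{e:dual}, the $g_i$ are bounded in the dual of $W^{N,1}$. We may therefore assume that they converge weak-$*$ to a distribution $g$, which satisfies
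\begin{equation}\label{e:limit}
g\ne0,\qquad \|g*\phi_t\|_\infty\le t^{-M}\quad\text{for all }t>0 .
\end{equation}
Let $\widehat\psi\in C_c^\infty(\Gamma_L)$. For $z$ in any fixed bounded set and all large $i$, rescaling \eqref{e:visible} gives
\begin{equation}\label{e:rescaled}
|g_i*\psi_t(z)|\le C\eps_i^{-1}\delta_i\,t^{-d-j}+Cr_it,\qquad 0<t\le1 .
\end{equation}
Taking $t=1$, we find that $g*\psi=0$. Hence $g$ is invisible.

\smallskip
\emph{Step 3: the slices converge.} Put $\widetilde g_i=g_i*\beta_{h_i}\in C_c^\infty(\R^d)$. We claim that, for every $x\in\R^m$ and $\theta\in C_c^\infty(\R^k)$,
\begin{equation}\label{e:sliceconv}
\int\widetilde g_i(x,y)\,\theta(y)\,dy\longrightarrow\langle g_x,\theta\rangle .
\end{equation}
The left side equals
\[
\int(\tau(D)\widetilde g_i)(x,y)\,\theta(y)\,dy+\bigl\langle\widetilde g_i,(1-\tau(D))(\delta_x\otimes\theta)\bigr\rangle .
\]
Since $\widetilde g_i\to g$ in $\cS'$, the second term tends to $\langle g_x,\theta\rangle$. It remains to show that $\tau(D)\widetilde g_i\to0$ locally uniformly.

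A dyadic decomposition of $\tau$ gives
\[
\tau(D)\widetilde g_i=\sum_{t=1,\frac12,\frac14,\dots}g_i*\psi^{(t)}_t*\beta_{h_i}.
\]
Here the Fourier transform of $\psi^{(t)}$ is smooth and compactly supported in $\Gamma_L\cap\{|\zeta|\le4\}$. By homogeneity, $\psi^{(t)}$ is the same function for all $t\le1/2$.

By \eqref{e:rescaled}, the terms with $t\ge h_i^2$ contribute at most $C\eps_i^{-1}\delta_ih_i^{-2(d+j)}+Cr_i$ on a bounded set. This tends to zero by \eqref{e:h}. For $t<h_i^2$, we use that $\psi^{(t)}_t=\phi_t*\psi^{(t)}_t$ and that all moments of $\psi^{(t)}$ vanish:
\[
\|g_i*\psi^{(t)}_t*\beta_{h_i}\|_\infty\le t^{-M}\|\psi^{(t)}_t*\beta_{h_i}\|_{L^1}\le Ct^{-M}(t/h_i)^{2M+2}\le Ct .
\]
These terms sum to $O(h_i^2)$, which proves \eqref{e:sliceconv}.

\smallskip
\emph{Step 4: thinness bounds the rank.} Fix an $m$-disc of radius $r$. The support of $g_i$ is $(\kappa,\Lambda)$-thin, so Definition \ref{d:thin} provides a point of this disc for each $i$. Along a subsequence, these points converge to some $z_0=(x_0,y_0)$. Put
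\[
\sigma=\kappa_1r,\qquad O=B\bigl(y_0,(A+1)\sigma\bigr).
\]
The window $B(x_0,\sigma)\times O$ lies in $B(z_0,\kappa r/2)$. For large $i$, the part of $\supp\widetilde g_i$ in this window is therefore covered by at most $\Lambda(r/h_i)^m$ balls of radius $2h_i$.

The number of these balls that meet $\{x\}\times\R^k$ has mean at most
\[
\Lambda(r/h_i)^m(2h_i/\sigma)^m\le n_0/2
\]
over $x\in B(x_0,\sigma)$. So this number is at most $n_0$ on a set $E_i$ that fills at least half of $B(x_0,\sigma)$. The set $E=\limsup E_i$ also fills at least half of this ball.

Let $x\in E_i$. Partition $O\cap\supp\widetilde g_i(x,\cdot)$ into at most $n_0$ Borel sets of diameter at most $4h_i$. In the bilinear form
\[
(\varphi,\psi)\longmapsto\int\widetilde g_i(x,y)\,\varphi(y)\psi(y)\,dy,\qquad\varphi,\psi\in C_c^\infty(O),
\]
replace $\varphi$ on each piece by its Taylor polynomial of degree $J$ at a point of that piece. The new form depends on $\varphi$ through at most $n$ linear functionals, so its rank is at most $n$. Since $\|f_i\|_{-j}=1$ and $M\ge d+j$,
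\[
\|\widetilde g_i\|_\infty\le C\eps_i^{-1}r_i^M(r_ih_i)^{-d-j}\le C\eps_i^{-1}h_i^{-d-j}.
\]
For fixed $\varphi$ and $\psi$, the two forms thus differ by $O(\eps_i^{-1}h_i^{J-d-j})$, which tends to zero by \eqref{e:h}.

Each $x\in E$ belongs to infinitely many $E_i$. Hence \eqref{e:sliceconv} gives $\rk(g_x,O)\le n$ for all $x\in E$. By Proposition \ref{p:prop},
\[
R(g;z_0,\kappa_1r)\le2n .
\]

\smallskip
\emph{Step 5: conclusion.} The disc in Step 4 was arbitrary. Proposition \ref{p:global} therefore shows that every slice of $g$ has rank at most $2C_1n$. Since $M\ge2C_1n+k$, Proposition \ref{p:liouville} contradicts \eqref{e:limit}.
\end{proof}

\begin{thm}\label{t:wass}
Suppose that the open set $U$ determines the compact set $X$, and let $0<\kappa\le1$. There is $c=c(X,U,\kappa)>0$ such that, for every $\Lambda\ge1$,
\begin{equation}\label{e:wass}
W_1(\mu,\nu)\le C\,\|P\mu-P\nu\|_{1,U}^{\,c/\Lambda}
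\end{equation}
for all probability measures $\mu,\nu$ whose supports are $(\kappa,\Lambda)$-thin subsets of $X$. Here $C=C(X,U,\kappa,\Lambda)$.
\end{thm}

\begin{proof}
The support of $f=\mu-\nu$ is $(\kappa^2/5,2\Lambda)$-thin, and $\|f\|_{-1}\le2$. Theorem \ref{t:main}, with $j=1$ and $\gamma=1/2$, gives
\[
\|f\|_{-N}\le C\delta^{1/2},\qquad \delta=\|Pf\|_{1,U}\le2,\qquad N\le2C_0\Lambda .
\]
In the Kantorovich--Rubinstein formula for $W_1$, we may restrict to $1$-Lipschitz functions $\varphi$ bounded by $\operatorname{diam}X$. For $0<r\le1$,
\[
|\langle f,\varphi\rangle|\le2\|\varphi-\varphi*\beta_r\|_\infty+\|f\|_{-N}\|\varphi*\beta_r\|_{C^N}\le2r+Cr^{-N}\delta^{1/2}.
\]
Optimizing in $r$ yields $W_1(\mu,\nu)\le C\delta^{1/(2N+2)}$.
\end{proof}

\begin{remark}
The Fourier estimate in the Introduction follows by testing \eqref{e:main} with $e^{-iz\cdot\zeta}$. Moreover, $W_2^2\le(\operatorname{diam}X)\,W_1$. By \eqref{e:weaker}, the measures in Theorem \ref{t:wass} therefore satisfy
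\[
W_2(\mu,\nu)\le C\Bigl(\sup_{\alpha\in\Omega}W_2(P_\alpha\mu,P_\alpha\nu)\Bigr)^{c/(2\Lambda)}
\]
for every nonempty open $\Omega$, with $c$ and $C$ depending on $\Omega$. This is a limited-angle version of the max-sliced comparison in \cite{TM}.
\end{remark}

Because Theorem \ref{t:main} allows distributions, it also applies to gradients of functions whose jump sets are fractal.

\begin{corollary}
Suppose that $U$ determines $X$. Let $u_1,u_2$ be supported in $X$ and bounded by $1$, and assume that each is locally constant outside a $(\kappa,\Lambda)$-thin subset of $X$. Then
\[
\|u_1-u_2\|_{L^1}\le C\|Pu_1-Pu_2\|_{L^1(U)}^{q},
\]
where $C$ and $q>0$ depend only on $X,U,\kappa,\Lambda$.
\end{corollary}

\begin{proof}
Let $u=u_1-u_2$ and $\delta=\|Pu\|_{L^1(U)}$, and let $K$ be the union of the two thin sets. Each partial derivative $f$ of $u$ is supported in $K$, with $\|f\|_{-1}\le C$ and $\|Pf\|_{1,U}\le\delta$. Theorem \ref{t:main} gives $\|\nabla(u*\beta_r)\|_\infty\le Cr^{-d-N}\delta^{1/2}$ for $r\le1$. By compact support, the same bound holds for $\|u*\beta_r\|_{L^1}$.

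Since $m<d$, comparing volumes in Definition \ref{d:thin} shows that every cube contains a subcube of comparable size that misses $K$. By iteration, the $r$-neighborhood of $K$ has volume at most $Cr^a$ for some $a=a(\kappa,\Lambda)>0$. Outside this neighborhood, $u=u*\beta_r$. Thus $\|u\|_{L^1}\le Cr^a+Cr^{-d-N}\delta^{1/2}$, and we optimize in $r$.
\end{proof}

\section{Sharpness of the size condition and of the exponent}\label{s:sharp}

Call a nonempty open set $\Omega\subset G_{k,d}$ \emph{narrow} if there is an $m$-dimensional subspace $V$ with $\alpha\cap V=\{0\}$ for all $\alpha\in\overline\Omega$. Every sufficiently small neighborhood of an orientation is narrow. In the plane, narrow simply means not dense.

For a nondecreasing function $\Phi$ on $[1,\infty)$, let $\mathcal P_\Phi(X)$ be the set of probability measures on $X$ whose support $K$ satisfies
\[
\cN\bigl(K\cap B(z,r),h\bigr)\le\Phi(r/h)\,(r/h)^m,\qquad z\in\R^d,\quad0<h\le r .
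\]
Let $q(\Phi)$ be the supremum of the exponents $q\ge0$ for which $W_1\le C\Delta_\Omega^{\,q}$ holds on $\mathcal P_\Phi(X)$ with some constant $C$.

\begin{thm}\label{t:sharp}
Let $X$ be compact with nonempty interior, and let $\Omega$ be narrow. There are constants $c=c(X,\Omega)>0$ and $C_d\ge1$, the latter depending only on $d$, such that
\[
\frac{c}{\sup\Phi}\le q(\Phi)\le\frac{2C_d}{\sup\Phi}
\]
for every nondecreasing $\Phi\ge4C_d$. In particular, for such $\Phi$, a H\"older estimate holds on $\mathcal P_\Phi(X)$ if and only if $\Phi$ is bounded.
\end{thm}

\begin{proof}
The lower bound follows from Theorem \ref{t:wass} with $\kappa=1$, together with Example \ref{ex:data}(i) and \eqref{e:weaker}.

For the upper bound we return to the stack of discs. Choose $C_d$ so that every $m$-disc $D$ satisfies $\cN(D\cap B(z,2r),h/2)\le C_d(r/h)^m$ for all $z$ and all $h\le r$. Fix $b\ge5$, and define $n$ by $n+1=\lfloor\Phi(b)/C_d\rfloor$. Then $n\ge\Phi(b)/(2C_d)$.

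Let $D$ be an $m$-disc parallel to $V$ in the interior of $X$, and let $u\perp V$ be a unit vector. Let $\sigma_0$ be a probability measure on $D$ with a smooth density supported away from the rim, and let $\sigma_t$ be its translate by $tu$. Choose real numbers $c_0,\dots,c_n$ with
\[
\sum_{a=0}^n|c_a|=2,\qquad \sum_{a=0}^nc_ab^{-al}=0\quad(0\le l<n).
\]
For small $\eps>0$, the positive and negative parts $\mu_\eps,\nu_\eps$ of $\sum_ac_a\sigma_{\eps b^{-a}}$ are probability measures on $X$. Their supports are at distance at least $\eps b^{-n}$, so
\[
W_1(\mu_\eps,\nu_\eps)\ge\eps b^{-n}.
\]

For $\alpha\in\overline\Omega$, the map $\pi_{\alpha^\perp}:V\to\alpha^\perp$ has a uniformly bounded inverse. Hence $P_\alpha\sigma_0$ has a density that is smooth uniformly in $\alpha$, and $P_\alpha\sigma_t$ is its translate by $t\pi_{\alpha^\perp}u$. Taylor's formula in $t$ gives $\|P_\alpha\mu_\eps-P_\alpha\nu_\eps\|_{L^1}\le C\eps^n$. Therefore
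\[
\Delta_\Omega(\mu_\eps,\nu_\eps)\le C\eps^n .
\]

It remains to check that both measures lie in $\mathcal P_\Phi(X)$. Inside a ball of radius $r$, the discs of height $\eps b^{-a}\le h/2$ are covered together by $C_d(r/h)^m$ balls of radius $h$. The heights of the other discs that meet the ball have ratios at most $5r/h$. The covering number is thus at most
\[
C_d(r/h)^m\min\{n+1,\ 2+\log_b(5r/h)\}.
\]
If $r/h\le b$, the minimum is at most $4$. If $r/h>b$, we use $C_d(n+1)\le\Phi(b)$. In both cases the required bound holds.

Letting $\eps\to0$ gives $q(\Phi)\le1/n\le2C_d/\Phi(b)$. Finally, let $b\to\infty$.
\end{proof}

\begin{remark}
Taking $\Phi(t)=4C_d\log(et)$ shows that even a logarithmic weakening of \eqref{e:regular} destroys H\"older stability. A bound on the total $m$-dimensional area of the supports is not enough either. Indeed, for each $n$ the disc $D$ can be chosen with area at most $1/(n+1)$.
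\end{remark}

\section{Extension to other integral transforms}\label{s:psido}

The analytic continuation in Section \ref{s:rank} is applied only after the blow-up. The transform itself therefore need not be analytic or translation invariant.

\begin{thm}\label{t:psido}
Let $T$ be a properly supported classical pseudodifferential operator on $\R^d$ that is injective on $\cE'(X)$. Suppose that for each $z\in X$ there is an $m$-dimensional space $V_z$ of covectors such that the principal symbol of $T$ at $z$ has no zero on $V_z\setminus\{0\}$. Then Theorems \ref{t:main} and \ref{t:wass} hold with $\|Tf\|_{-j}$ in place of $\|Pf\|_{j,U}$, and with constants depending on $T$ in place of $U$.
\end{thm}

\begin{proof}
The transform entered the proof of Theorem \ref{t:main} only through continuity and injectivity on $\cE'(X)$, and through \eqref{e:visible}. It suffices to prove the analogue of \eqref{e:visible} with $r^{-d-j'}$ in place of $r^{-d-j}$, for some $j'\ge j$. The proof then runs with $j'$ in all exponents, since $\|f\|_{-j'}\le\|f\|_{-j}$.

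Fix $z_0\in X$ and choose coordinates in which $V_{z_0}=\{\eta=0\}$. For a small ball $B$ around $z_0$ and large $L$, the operator $T$ is elliptic near $\overline B\times(\overline{\Gamma_L}\setminus\{0\})$. A microlocal parametrix \cite[Section 18.1]{H} gives $f=QTf+Sf$, where $Q$ and $S$ are properly supported and $S$ has order $-\infty$ near this conic set.

If $j'$ is large in terms of $j$ and the order of $Q$, then
\[
|(QTf)*\psi_r|\le Cr^{-d-j'}\|Tf\|_{-j}.
\]
For the remainder, choose a cutoff $\chi$ equal to $1$ near $\overline B$, and a symbol $\tau_0(\zeta)$ of order zero equal to $1$ on $\Gamma_L\cap\{|\zeta|\ge1\}$, such that $\chi\tau_0(D)S$ is smoothing. For small $r$,
\[
(Sf)*\psi_r=\bigl(\chi\tau_0(D)Sf\bigr)*\psi_r+\bigl((1-\chi)\tau_0(D)Sf\bigr)*\psi_r .
\]
On $B$, both terms are $O(r\|f\|_{-N})$. For the first this follows from $\int\psi=0$, and for the second from the rapid decay of $\psi$. For $r$ bounded below, the same bound is immediate.
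\end{proof}

For example, let $T$ be the normal operator of a smoothly weighted ray transform over an open family of curves without conjugate points. It is pseudodifferential, and it is elliptic on the conormal space of every curve at the points where the weight is nonzero \cite{FSU}. Theorem \ref{t:psido} applies with $m=d-1$ whenever such points cover $X$ and $T$ is injective on $\cE'(X)$.

\section{Conclusion}

For measures with thin supports, injectivity of the $k$-plane transform on distributions implies H\"older stability in the Wasserstein distance, however small the open set of measured planes is. For narrow angular ranges, condition \eqref{e:regular} is the exact threshold among the covering conditions of Theorem \ref{t:sharp}, and the optimal exponent is inversely proportional to its constant.

Some questions are left open. The multiplicative constants come from compactness and are not effective. We have found the order of the exponent in $\Lambda$, but not its exact value or its dependence on the aperture. Finally, we have not characterized the individual sets on which H\"older stability holds. The Sierpi\'nski gasket, which is not thin, is a natural test case.

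\section{Appendix}

The first step below follows the familiar principle that a nearly maximal directional derivative forces rigidity; compare \cite{Preiss}.

\begin{proof}[Proof of Proposition \ref{p:geom}]
We say that closed sets converge if their distance functions converge locally uniformly. Any sequence of closed sets containing $0$ has a convergent subsequence. Liftability and porosity are preserved, with the same constants, by translations, dilations and limits.

We argue by induction on $k\ge0$, with $m$ fixed. For $k=0$, the only liftable set is $\R^m$, which is not porous. Let $k\ge1$, and suppose that $S$ is $\kappa$-porous and $\ell$-liftable, with $\ell$ minimal. If $\ell=0$, then $S$ contains an $m$-plane, which is impossible. So $\ell>0$.

\smallskip
\emph{Step 1: a limit contained in a half-space.} Let $S_x=\{y:(x,y)\in S\}$ and $\varrho(x,y)=\dist(y,S_x)$. The function $\varrho$ is Lipschitz, and its best Lipschitz constant in $x$ is $\ell$. By Rademacher's theorem, there are points of differentiability $(x_i,y_i)$ at which $a_i=\nabla_x\varrho$ is nonzero and $a_i\to\ell e$ for some unit vector $e$. At these points $\varrho>0$, since the gradient vanishes at a minimum.

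Let $p_i$ be a point of $S_{x_i}$ nearest to $y_i$, and put $u_i=(p_i-y_i)/|p_i-y_i|$. We may assume that $u_i\to u$. For $(x,y)\in S$ we have $|y-y_i|\ge\varrho(x,y_i)$, with equality at $(x_i,p_i)$. Expanding both sides at that point gives
\[
u_i\cdot(y-p_i)\ge a_i\cdot(x-x_i)-o\bigl(|x-x_i|+|y-p_i|\bigr).
\]
Hence every blow-up of $S$ at $(x_i,p_i)$ lies in $\{u_i\cdot y\ge a_i\cdot x\}$.

Let $\mathcal F$ be the family of $\kappa$-porous, $\ell$-liftable sets that contain $0$ and lie in $\{u\cdot y\ge\ell e\cdot x\}$. Letting $i\to\infty$ along a subsequence shows that $\mathcal F$ is nonempty. Let $H$ be the boundary of this half-space, and let $\omega=(e,\ell u)\in H$.

\smallskip
\emph{Step 2: a liftable subset of $H$.} Let $Z\in\mathcal F$ and $z\in Z\cap H$. Let $t>0$, and let $w\in\R^m$ be orthogonal to $e$. Liftability gives a point
\[
z+(te+w,\ su+p)\in Z,\qquad p\perp u,\qquad s^2+|p|^2\le\ell^2(t^2+|w|^2).
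\]
The half-space condition forces $s\ge\ell t$. Therefore
\[
|p|\le\ell|w|,\qquad 0\le s-\ell t\le\ell|w|^2/(2t).
\]
In particular, the choice $w=0$ shows that $z+t\omega\in Z$.

Let $Z'$ be a subsequential limit of $Z-t\omega$ as $t\to\infty$. Then $Z'\in\mathcal F$, and the preceding inequalities show that:
\begin{enumerate}
\item[(a)] $Z'\cap H$ contains $(Z\cap H)+\R\omega$;
\item[(b)] for all $z\in Z\cap H$ and $w\perp e$, the set $Z'\cap H$ contains a point $z+(w,p)$ with $p\perp u$ and $|p|\le\ell|w|$.
\end{enumerate}
Choose $Z_0\in\mathcal F$ and put $Z_{i+1}=Z_i'$. The sets $Z_i\cap H$ increase. The closure $F$ of their union lies in every subsequential limit of the $Z_i$, so $F$ is $\kappa$-porous.

Consider the linear isomorphism
\[
\Pi:H\to\R^m\times u^\perp,\qquad \Pi(x,y)=\bigl(x,\,y-(u\cdot y)u\bigr),
\]
which sends $\omega$ to $(e,0)$. By (a) and (b), the set $\Pi F$ is $\ell$-liftable in $\R^m\times\R^{k-1}$. Since $\Pi$ is a linear isomorphism, $\Pi F$ is also porous on $m$-planes, with a possibly smaller constant. This contradicts the induction hypothesis.
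\end{proof}

\end{document}
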